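# Identifying stochastic deterministic regular languages from samples of optimal size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many random strings are needed to identify the structure of a minimal stochastic deterministic automaton. Let the target have $m$ states and $k$ letters, and let $\Delta$ be its squared Hellinger distance to the automata whose structure is different and no larger. We give an algorithm, told neither $m$ nor $\Delta$, which identifies every target with probability one. With probability $1-\alpha$, it makes no further error after

$$\mathcal O\big((mk\log 2m+\log\log(4/\Delta)+\log(1/\alpha))/\Delta\big)$$

examples. None of the three terms can be improved. The time can be made linear in the length of the sample, at the price of an initial delay depending only on $m$ and $k$.

## Résumé

Nous déterminons, à un facteur constant près, le nombre d'exemples qu'exige l'identification d'un automate stochastique déterministe, en fonction de sa taille et de sa distance de Hellinger aux structures concurrentes. Un algorithme en temps linéaire atteint cette borne, après un délai qui ne dépend que du nombre d'états et de lettres.

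## 1 Introduction

Random examples are often the only information available to a grammatical inference procedure. Gold (1967) showed that positive examples in arbitrary order do not suffice to identify the regular languages, and Angluin (1988) studied what changes when they follow a probability distribution. For stochastic deterministic regular languages, Carrasco and Oncina (1999) proved that their algorithm `rlips` finds the structure of the minimal generator with probability one, in time linear in the sample size. Their theorem does not say when convergence takes place. They estimated the difficulty of the task, for algorithms of their class, by a quantity $\Gamma$ which they compared with experiments.

De la Higuera and Thollard (2000) extended identification to rational transition probabilities. Finite-sample guarantees have mostly concerned the approximation of the distribution (Ron, Singer & Tishby 1995; Clark & Thollard 2004; Palmer & Goldberg 2007; Balle, Castro & Gavaldà 2013; Baumgartner & Verwer 2026). These bounds are polynomial in the inverse of a *distinguishability* parameter: any two states must give noticeably different probabilities to some single string or prefix.

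A related literature deals with one long sequence. Weinberger and Feder (1994) recover the structure of an ergodic unifilar source by penalized likelihood. Wieczyński (2026) gives stability bounds when probabilities and state separations are bounded from below. Penalties of order $\log\log n$ were studied by van Handel (2011) and by Gassiat and van Handel (2013), with consistency for a fixed source as the goal. Bounds uniform in the source are provided by the general estimators of Baraud, Birgé and Sart (2017), but their bound for Vapnik–Chervonenkis classes multiplies the dimension by a logarithm of the sample size and comes with no running time.

In this paper, we strengthen the theorem of Carrasco and Oncina by determining the moment of convergence. Our bound involves no minimum probability, expected length or distinguishability, and we prove that its order is optimal. There are five-state targets for which it stays constant while $\Gamma$, the sample size of `rlips` and the inverse distinguishability all tend to infinity.

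Section 2 explains the criterion of success and section 3 fixes the notation. The algorithm is described in section 4 and analyzed in section 5. Matching lower bounds are proved in section 6, and section 7 compares the result with earlier measures of difficulty.

## 2 Identification from finite samples

Identification with probability one means that, almost surely, only finitely many hypotheses are wrong. To make this quantitative, we define the *settling time* $n^*(L,\alpha)$ of a learner on a target $L$. It is the least $n_1$ such that, with probability at least $1-\alpha$, the structure output after $n$ strings is correct for all $n\ge n_1$. Throughout, $0<\alpha\le1/2$. Learners may be randomized and may abstain.

A target can always be approximated by larger automata, for instance by adding a very improbable branch. A finite sample cannot exclude all of them. It can only exclude the competitors which are no larger than the target, so we measure difficulty by the distance to these.

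No lower bound can hold for every learner on every target, because a learner may favor one particular answer. We call a learner *$\alpha$-cautious* if, for every target and every $n$, the probability of outputting a wrong structure at least as large as the true one is at most $\alpha$. We prove one lower bound for cautious learners on individual targets, and another for arbitrary learners on suitable targets.

## 3 Definitions

Let $\mathcal A$ be an alphabet with $k$ letters, let $\dashv$ be an end marker, and put $K=k+1$. A *structure* $G$ consists of a set of $|G|$ states, an initial state, and a set of *edges* $(g,a)$, where $g$ is a state and $a\in\mathcal A\cup\{\dashv\}$. Each edge with $a\in\mathcal A$ has a destination $g\cdot a$. Every state must be reachable and must lead to some $\dashv$-edge. Isomorphic structures are identified.

Structures are compared in *size* by their number of states and, in case of a tie, by their number of edges. Writing

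$$d(r)=rK\ln(2r),\tag{1}$$

there are at most $(r+1)^{rk}2^r\le e^{d(r)}$ structures with at most $r$ states.

A *weighting* $\theta$ assigns to each state a probability distribution on its edges. The number $p(w|G,\theta)$ is the product of the weights along the path of $w\dashv$, or zero if there is no such path. These numbers have sum at most one. If all edges have positive weight, the sum is one, and $(G,\theta)$ is a *stochastic deterministic finite automaton* (SDFA). By a *language* we mean the distribution $p(\cdot|L)$ generated by an SDFA.

The quotient $x^{-1}L$ is the law of the rest of the string, given a prefix $x$ of positive probability. The distinct quotients are the states of the *canonical generator* (Carrasco & Oncina 1999, section 3), whose structure we denote by $M(L)$. If an SDFA with structure $G$ generates $L$, sending each state to the language it generates maps $G$ onto $M(L)$ and preserves edges and weights. Hence either $|M(L)|<|G|$ or $M(L)=G$.

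For the target $L$ we write $M=M(L)$ and $m=|M|$. A *rival* is a structure $G\ne M$ no larger than $M$, and a *rival language* is a language $L'$ such that $M(L')$ is a rival. Define

$$h^2(L,L')=1-\sum_w\sqrt{p(w|L)\,p(w|L')},\qquad \Delta=\Delta(L)=\inf_{L'\text{ rival}}h^2(L,L'),\tag{2}$$

with $\Delta=1$ if there is no rival. For any structure $G$, let

$$\Delta_G=1-\sup_\theta\sum_w\sqrt{p(w|L)\,p(w|G,\theta)}\ \ge 0.\tag{3}$$

The sums in (2) and (3) are called *affinities*.

**Lemma 1** *We have $\Delta>0$, and $\Delta_G\ge\Delta$ for every rival $G$.*

**Proof.** By the Cauchy–Schwarz inequality, the series in (3) converges uniformly in $\theta$. It is therefore continuous on the compact set of weightings. The positive weightings of a rival are dense and generate rival languages. Thus, if there are rivals, $\Delta$ is the minimum of $\Delta_G$ over this finite set.

Suppose that $\Delta_G=0$ for a rival $G$. Then some weighting of $G$ generates $L$. Deleting its zero-weight edges and the states thus made unreachable leaves an SDFA for $L$ with at most $m$ states, whose structure must be $M$. Since $G$ is no larger than $M$, nothing was deleted. So $G=M$, a contradiction. ■

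The sample size which we will show to be optimal is

$$N(L,\alpha)=\frac1\Delta\left(mk\ln(2m)+\ln\log_2\frac4\Delta+\ln\frac1\alpha\right).\tag{4}$$

To estimate $\Delta$ we will use a standard consequence of conditioning.

**Lemma 2** *Let $X_1,X_2,\dots$ be disjoint sets of strings of positive probability under $L$. Let $\mathrm{tv}_i$ be the total variation distance between $L$ and $L'$ conditioned on $X_i$, with $\mathrm{tv}_i=1$ if $p(X_i|L')=0$. Then*

$$h^2(L,L')\ge\tfrac12\sum_ip(X_i|L)\,\mathrm{tv}_i^2 .$$

**Proof.** Write $2h^2=\sum_w(\sqrt{p(w|L)}-\sqrt{p(w|L')})^2$. Let $P$ and $P'$ be the two probabilities of $X_i$. If $P'=0$, then $X_i$ contributes $P$ to this sum. Otherwise, with $A$ the affinity of the conditional laws, it contributes $P+P'-2A\sqrt{PP'}\ge P(1-A^2)$. Finally, $1-A^2\ge\mathrm{tv}_i^2$ by Cauchy–Schwarz. ■

The sample $S_n$ consists of the first $n$ strings of an independent sequence drawn from $L$. Its total length, including end markers, is $\|S_n\|$.

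## 4 The inference algorithm

For a structure $G$ and a sample, let $\ell(G)$ be the largest log-likelihood given by a weighting of $G$. It is $-\infty$ if some string has no path in $G$. Otherwise,

$$\ell(G)=\sum_{g,a}c_{ga}\ln\frac{c_{ga}}{c_g},\tag{5}$$

where $c_{ga}$ counts the uses of the edge $(g,a)$ and $c_g=\sum_ac_{ga}$. Here and below, terms multiplied by a zero count vanish. Put

$$y_j=\ln\frac{(j+1)(j+2)}{\alpha},\qquad T_j(r)=34\,d(r)+5y_j .\tag{6}$$

The algorithm `select` is shown in Fig. 1. It uses a *schedule* $R(n)$, which limits the number of states of the candidates.

```
algorithm select
input:  S_n, α
output: a structure, or abstention
begin algorithm
  j = floor(log2 n)
  P = all structures with at most R(n) states
  do ( for all G in P )
    compute ℓ(G) on the first 2^j strings
  end do
  U = { G in P : ℓ(G) > −∞ and, for all H in P,
                 ℓ(H) ≤ ℓ(G) + T_j(max(|G|,|H|)) }
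  if U has a unique member of least size then
    return it
  else
    abstain
  endif
end algorithm
```

Figure 1: Algorithm `select`.

Choosing the smallest surviving hypothesis goes back to Gold (1967), and for likelihood tests to Merhav, Gutman and Ziv (1989). Saving time by enlarging the candidate set slowly is also a known device (Pitt 1989). The contribution here is the analysis. The threshold (6) ignores the lengths of the strings, and its $\log\log n$ term is added to the number of parameters instead of multiplying it. We show that it is nevertheless valid for all targets and all sample sizes.

## 5 Convergence of the algorithm

The proof rests on one inequality, which controls both the overfitting of large structures and the deficit of wrong ones.

**Lemma 3** *Let $G$ be any structure, $r=\max(m,|G|)$, $n\ge1$ and $x\ge0$. Let $\ell^*$ be the log-likelihood of $S_n$ under $L$, and compute $\ell(G)$ on $S_n$. With probability at least $1-3e^{-x}$,*

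$$\ell(G)-\ell^*\le 23\,d(r)+5x-\frac{n\Delta_G}{504}.\tag{7}$$

**Proof.** Run $M$ and $G$ together on each string, putting $g\cdot a=g$ where an edge is missing. Let $c_{qga}$ count the emissions of $a$ from the pair of states $(q,g)$. An omitted index indicates summation. Let $s_q\in\mathbb R^K$ be the unit vector of square roots of the true probabilities at $q$. For a family $u=(u_g)$ of nonnegative vectors in $\mathbb R^K$, not necessarily normalized, define

$$\begin{aligned}Z(u)&=2\sum_{q,g,a}c_{qga}\ln\frac{u_{ga}}{s_{qa}}-\sum_gc_g(\|u_g\|^2-1),\\ \Lambda(u)&=\sum_{q,g}c_{qg}\|u_g-s_q\|^2 .\end{aligned}\tag{8}$$

An emission of $a$ from $(q,g)$ multiplies $e^{(Z+\Lambda)/2}$ by $(u_{ga}/s_{qa})e^{1-b}$, where $b=\langle u_g,s_q\rangle$. The conditional mean of this factor is $be^{1-b}\le1$. By Fatou's lemma, for every fixed $u$,

$$\mathbb E\,e^{(Z(u)+\Lambda(u))/2}\le1.\tag{9}$$

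We now describe three events, each of probability at least $1-e^{-x}$.

*First event: the counts have few possible scales.* Put $Y=9r^2e^x$. By Lemma 11 of the Appendix, there are nonrandom $\nu_{qg}$ such that, with probability at least $1-e^{-x}$, every nonzero $c_{qg}$ lies in $[\nu_{qg}/Y^2,\,Y\nu_{qg}]$. Every nonzero $c_g$ then lies in $[\nu_{qg}/Y^2,\,rY\nu_{qg}]$ for some $q$. Set $i_g=\lceil\log_4c_g\rceil$, or $i_g=0$ if $c_g=0$. On this event, $i_g$ belongs to a nonrandom set $I_g$ with

$$|I_g|\le r\big(\log_4(rY^3)+2\big)+1\le5r\ln Y .$$

*Second event: a bound on a countable grid.* Consider triples $(\phi,i,z)$, where $\phi$ maps the states of $G$ to those of $M$, $i_g\in I_g$ and $z_g\in\mathbb Z^K$. Each triple determines a point

$$v_g=s_{\phi(g)}+2^{-i_g}z_g .\tag{10}$$

In the manner of Barron and Cover (1991), sum $e^{-\|z\|^2/64}e^{(Z(v)+\Lambda(v))/2}$ over all triples with $v\ge0$. Since $\sum_{t\in\mathbb Z}e^{-t^2/64}\le1+8\sqrt\pi<e^3$, inequality (9) bounds the mean of this sum by $(5r^2\ln Y)^re^{3rK}$. Using $r\ln(r^{-1}\ln Y)\le\ln Y$ and $K\ge2$, we have

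$$r\ln(5r^2\ln Y)\le r\ln(5r^3)+\ln Y\le r\ln(45r^5)+x\le3d(r)+x .$$

By Markov's inequality, with probability at least $1-e^{-x}$ all these triples satisfy

$$Z(v)+\Lambda(v)\le\frac{\|z\|^2}{32}+6rK+6d(r)+4x .\tag{11}$$

*Third event: a bound for finitely many weightings.* Among the nonnegative unit vectors supported on the edges of $g$, fix one, $t_{g,q}$, nearest to $s_q$. For each map $\phi$, the vectors $t^\phi_g=t_{g,\phi(g)}$ are the square roots of a weighting of $G$. Let $D$ be the contribution of one string to $\Lambda(t^\phi)$, truncated at one. Lemma 12 of the Appendix gives $\mathbb ED\ge\Delta_G/7$, so

$$\mathbb Ee^{-D}\le1-\tfrac12\mathbb ED\le e^{-\Delta_G/14}.$$

The strings are independent and there are at most $r^r$ maps. Hence, with probability at least $1-e^{-x}$,

$$\Lambda(t^\phi)\ge\frac{n\Delta_G}{14}-r\ln r-x\qquad\text{for all }\phi.\tag{12}$$

*Conclusion.* Assume that the three events hold and that $\ell(G)>-\infty$. Let $\hat u$ consist of the square roots of a maximizing weighting. Then $c_{ga}=c_g\hat u_{ga}^2$ and $Z(\hat u)=\ell(G)-\ell^*$. Write $\hat\Lambda=\Lambda(\hat u)$, and choose $\phi(g)$ so that $s_{\phi(g)}$ is nearest to $\hat u_g$. This choice gives

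$$\sum_gc_g\|\hat u_g-s_{\phi(g)}\|^2\le\hat\Lambda .\tag{13}$$

Take $i_g$ as in the first event. Let $z_g=\lceil2^{i_g}(\hat u_g-s_{\phi(g)})\rceil$, coordinate by coordinate, if $c_g>0$, and $z_g=0$ otherwise. For $c_g>0$ we have $c_g\le4^{i_g}<4c_g$, so the point (10) satisfies $0\le v_{ga}-\hat u_{ga}\le c_g^{-1/2}$. In particular $v\ge0$. From (13) and $(a+b)^2\le2a^2+2b^2$,

$$\|z\|^2\le8\hat\Lambda+2rK,\qquad\Lambda(v)\ge\tfrac12\hat\Lambda-rK .\tag{14}$$

For real numbers $0<a\le b$,

$$2a^2\ln\frac ab+b^2-a^2\le2a^2\Big(\frac ab-1\Big)+b^2-a^2=\frac{(b-a)^2(b+2a)}b\le3(b-a)^2 .$$

The final bound also holds for $a=0$, when the logarithmic term is absent. Applying it with $a=\hat u_{ga}$ and $b=v_{ga}$ gives $Z(\hat u)\le Z(v)+3rK$. Together with (11) and (14), this yields

$$Z(\hat u)\le-\tfrac14\hat\Lambda+11rK+6d(r)+4x\le-\tfrac14\hat\Lambda+22d(r)+4x .\tag{15}$$

Finally, the choices of $t^\phi$ and $\phi$ imply that, for every $q$,

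$$\|t^\phi_g-s_{\phi(g)}\|\le\|\hat u_g-s_{\phi(g)}\|\le\|\hat u_g-s_q\|.$$

By the triangle inequality, $\|t^\phi_g-s_q\|\le3\|\hat u_g-s_q\|$. Hence $\hat\Lambda\ge\Lambda(t^\phi)/9$, and (12) and (15) give (7). ■

**Theorem 4** *There is an absolute constant $C$ with the following property. For every schedule, `select` is $\alpha$-cautious. If $L$ has $m$ states and $R(n)\ge m$ for all $n\ge n_R$, then `select` identifies $M(L)$ with probability one, and*

$$n^*(L,\alpha)\le\max\{C\,N(L,\alpha),\ n_R\}.\tag{16}$$

**Proof.** Let $E_j$ be the event that, on the first $2^j$ strings, every structure $G$ satisfies

$$\ell(G)-\ell^*\le33\,d(r)+5y_j-\frac{2^j\Delta_G}{504},\qquad r=\max(m,|G|).\tag{17}$$

Apply Lemma 3 with $x=2d(r)+y_j$. As $e^{-d(r)}\le4^{-r}$, the probability that $E_j$ fails is at most

$$\sum_{r\ge m}3e^{d(r)}e^{-2d(r)-y_j}\le e^{-y_j}=\frac\alpha{(j+1)(j+2)} .$$

Thus all the $E_j$, $j\ge0$, hold together with probability at least $1-\alpha$. By the Borel–Cantelli lemma, almost surely only finitely many fail.

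Suppose that $E_j$ holds, where $j=\lfloor\log_2n\rfloor$. If $R(n)<m$, all candidates are smaller than $M$. If $R(n)\ge m$, then $M\in U$, by (17) and $\ell(M)\ge\ell^*$. In both cases any structure returned is $M$ or is smaller than $M$. This proves cautiousness.

Suppose in addition that $R(n)\ge m$ and

$$2^j\Delta>1008\,T_j(m).\tag{18}$$

By (17) and Lemma 1, every rival $G$ has $\ell(M)-\ell(G)>T_j(m)+d(m)$. No rival belongs to $U$, so the output is $M$.

It remains to solve (18). If $b=2^j\Delta\ge1$, then $j+2=\log_2(4/\Delta)+\log_2b\le b\log_2(4/\Delta)$. Therefore

$$y_j\le2\ln b+2\ln\log_2(4/\Delta)+\ln(1/\alpha).$$

So (18) holds whenever $b$ exceeds a suitable absolute multiple of $\Delta N(L,\alpha)$. Since $b>n\Delta/2$, it holds for all $n\ge CN(L,\alpha)$. Both remaining claims follow. ■

We measure time on a random access machine with unit-cost arithmetic and logarithms. Exact logarithms are not essential: the proof leaves a margin $d(r)>1$, so errors up to $1/2$ in each $\ell(G)$ are harmless.

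**Corollary 5** *Each of the following is achieved by a schedule which does not depend on the target, and in each case every language is identified with probability one.*

1. *The settling time is at most $CN(L,\alpha)$.*
2. *For any fixed $0<\beta\le1$, the running time is $\mathcal O(n^\beta\|S_n\|)$ and the settling time is at most $\max\{CN(L,\alpha),\lceil(2m)^{mK/\beta}\rceil\}$.*
3. *The running time is $\mathcal O(\|S_n\|)$, with an absolute constant, and the settling time is at most $\max\{CN(L,\alpha),B(m,k)\}$, where $B$ depends only on $m$ and $k$.*

**Proof.** For the first claim take $R(n)=n$.

For the others write $F=e^{d(R)}$. The candidates can be listed in $\mathcal O(FRK)$ steps, by keeping those transition tables which define structures numbered in breadth-first order. Each value (5) needs one pass through the sample, and the comparisons take $\mathcal O(F^2)$ steps. The largest $R$ with $F\le n^\beta$ gives the second claim.

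For the third, take the largest $R$ with $(R+1)^FF^2K\le n$. Add a rejecting state to each candidate and form the product of all of them. It has at most $(R+1)^F$ states and is built in $\mathcal O(n)$ steps. One pass through the sample counts its transitions, and the counts for all candidates are recovered in $\mathcal O(n)$ further steps. In both schedules the algorithm abstains if no $R\ge1$ qualifies. ■

## 6 Lower bounds on the sample size

We use Le Cam's two-point argument. Suppose that an event determined by $S_n$ and the learner's coins has probability at least $1-\alpha$ under $L$ and at most $\alpha$ under $L'$. Affinities multiply over independent strings, so Cauchy–Schwarz on the event and on its complement gives

$$(1-h^2(L,L'))^n\le2\sqrt\alpha.\tag{19}$$

**Theorem 6** *For every $\alpha$-cautious learner and every $L$ with $\Delta\le1/2$,*

$$n^*(L,\alpha)\ge\frac1{4\Delta}\ln\frac1{4\alpha}.$$

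**Proof.** Under a rival language, the learner outputs $M(L)$ with probability at most $\alpha$. If $n=n^*(L,\alpha)$ is finite, (19) therefore holds for all rival languages. Hence $e^{-2n\Delta}\le(1-\Delta)^n\le2\sqrt\alpha$. ■

Thus $1/\Delta$ is the right scale for each such target. To show that the other terms in (4) are needed, we use automata whose letters act as permutations. Such automata were used for statistical query lower bounds by Giapitzakis et al. (2025). Here we need their distance to *every* rival.

Fix $m\ge5$ and $k\ge4$, and put $m_0=m-1$. Choose a letter $\sharp$ and let $\mathcal B=\mathcal A-\{\sharp\}$. Let $\sigma$ assign a permutation $\sigma_a$ of $\{1,\dots,m_0\}$ to each $a\in\mathcal B$. The first two letters always receive $(1\,2\cdots m_0)$ and $(1\,2)$, which generate the symmetric group. There are $(m_0!)^{k-3}$ choices of $\sigma$.

Let $f(q)=(-1)^q$, $0<\varepsilon\le1/4$ and $0<\eta\le m^{-1/2}$. The language $L_{\sigma,\eta}$ is generated from state $1$. In a state $q\le m_0$, the automaton

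- emits each $a\in\mathcal B$ with probability $(1-\varepsilon)/(k-1)$ and moves to $\sigma_a(q)$;
- stops with probability $\varepsilon(1+\eta f(q))/2$;
- emits $\sharp$ with probability $\varepsilon(1-\eta f(q))/2$ and moves to state $m$, where it always stops.

A string is therefore $w$ or $w\sharp$, where the law of $w\in\mathcal B^*$ depends on neither $\sigma$ nor $\eta$. Let $q_w$ be the state reached by $w$.

Any two of the first $m_0$ states can be sent by one word to states with different values of $f$, so this generator is canonical. Its structure $M_\sigma$ determines $\sigma$, because the initial state and the cycle fix the names of the states. Setting $\eta=0$ gives a two-state language $L_0$, independent of $\sigma$. The likelihood ratio of $L_{\sigma,\eta}$ to $L_0$ is $1\pm\eta f(q_w)$, and its second moment under $L_0$ is $1+\eta^2$.

**Lemma 7** *The following holds for all $\sigma$ if $\varepsilon$ is small enough in terms of $m$ and $k$. Each of the $m_0$ values of $q_w$ has probability at least $1/(2m)$. Moreover, let $A$ be a complete deterministic automaton over $\mathcal B$ with at most $m_0$ ordinary states and one absorbing state $\dagger$, and let $g_w$ be its state after $w$. Then either*

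$$\min_\psi\mathbb E\,(f(q_w)-\psi(g_w))^2\ge\tfrac12,\tag{20}$$

*where $\psi$ ranges over real functions, or the ordinary states can be named $1,\dots,m_0$ so that $1$ is initial and each letter $a$ acts as $\sigma_a$.*

**Proof.** There are finitely many pairs $(\sigma,A)$, so we may fix one. Uniform letters drive a finite Markov chain on pairs $(q,g)$. As $\varepsilon\to0$, the law of $(q_w,g_w)$ tends to a stationary distribution $\pi$ of this chain, supported on reachable pairs. Its first marginal is uniform, which gives the first claim.

For $\pi(g)>0$, let $\pi_g$ be the conditional law of $q$ given $g$, viewed as a vector. Stationarity says that

$$\pi(g')\,\pi_{g'}=\frac1{k-1}\sum_{(g,a):\,g\cdot a=g'}\pi(g)\,\sigma_a\pi_g .$$

Apply Jensen's inequality to $\|\pi_{g'}\|^2$, multiply by $\pi(g')$ and sum over $g'$. Both sides equal $\sum_g\pi(g)\|\pi_g\|^2$, because permutations preserve norms. Strict convexity then forces $\pi_{g\cdot a}=\sigma_a\pi_g$ whenever $\pi(g)>0$. So the set of vectors $\pi_g$ is closed under all permutations, and $\pi_\dagger$ is uniform if it is defined.

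A nonuniform vector has $m_0$ distinct rearrangements if all its entries but one are equal. Otherwise it has at least $\binom{m_0}2>m_0$. If some $\pi_g$ is nonuniform, the ordinary states therefore correspond bijectively to the rearrangements of a vector of the first kind. Name each state by its exceptional coordinate. Then every letter $a$ acts as $\sigma_a$.

The initial state is in this case ordinary, since otherwise $\pi$ would be concentrated on $\dagger$. If its name is $1$, the second alternative holds. If not, $q\ne g$ in all reachable pairs, and $\pi_g$ is uniform on the other $m_0-1$ states.

So, unless the second alternative holds, each $\pi_g$ is uniform on $m_0$ or $m_0-1$ points. The mean of $f$ under it has absolute value at most $1/2$, and the variance is at least $3/4$. The minimum in (20) is a mean conditional variance and depends continuously on the joint law. It therefore exceeds $1/2$ for small $\varepsilon$. ■

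From now on, $\varepsilon$ is as in Lemma 7.

**Lemma 8** *We have $\eta^2/100\le\Delta(L_{\sigma,\eta})\le\eta^2/2$.*

**Proof.** The language $L_0$ is a rival. Since $(\sqrt t-1)^2\le(t-1)^2$, we have $h^2(L_{\sigma,\eta},L_0)\le\eta^2/2$.

Suppose that a rival language $L'$, with structure $G$, has $h^2=h^2(L_{\sigma,\eta},L')<\eta^2/100$. In particular, $h^2<1/(100m)$. Call a state of $G$ *terminal* if it stops with probability at least $1/2$. Probabilities written $\Pr$ refer to $L_{\sigma,\eta}$. Lemma 2, applied to the sets $w\sharp\mathcal A^*$, gives

$$\Pr(\text{the string ends in }\sharp\text{ and does not lead to a terminal state})\le8h^2 .\tag{21}$$

A string ends in $\sharp$ with probability at least $1/4$, so a terminal state exists.

Restrict $G$ to $\mathcal B$, and replace all terminal states and missing destinations by $\dagger$. The result is an automaton $A$ as in Lemma 7. Consider a prefix $x$ at which $A$ first reaches $\dagger$. The target stops after $x$ with conditional probability at most $1/4$, whereas $L'$ either cannot produce $x$ or stops with conditional probability at least $1/2$. Lemma 2 for these sets $x\mathcal A^*$ gives $\Pr(g_w=\dagger)\le32h^2$.

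If $g_w\ne\dagger$, the probability of $w$ under $L'$, conditioned on $\{w,w\sharp\}$, depends only on $g_w$. Write it as $(1+\eta\psi(g_w))/2$. Put $\psi=0$ where it is undefined and at $\dagger$. Lemma 2 for the sets $\{w,w\sharp\}$ gives

$$\mathbb E\,(f(q_w)-\psi(g_w))^2\le8h^2/\eta^2+32h^2<\tfrac12 .$$

By Lemma 7, $G$ has $m_0$ nonterminal states, with the same initial state and $\mathcal B$-edges as $M_\sigma$. It thus has exactly one terminal state.

For each $q\le m_0$, the strings $w$ with $q_w=q$ have total probability at least $1/(8m)$, and so do the corresponding strings $w\sharp$. A missing edge $(q,\dashv)$ would give $h^2\ge1/(16m)$. An edge $(q,\sharp)$ which is missing or has a nonterminal destination would give $h^2\ge1/(64m)$, by (21). Both are impossible. Thus $G$ contains $M_\sigma$ and, being no larger, equals it. This is a contradiction. ■

**Theorem 9** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge5$, $k\ge4$ and $0<\alpha\le1/2$, and take any learner which identifies every language with probability one. There are $m$-state languages $L$ over $k$ letters, with arbitrarily small $\Delta(L)$, such that*

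$$n^*(L,\alpha)\ge c_0\,N(L,\alpha).$$

**Proof.** For an event $E$ determined by $S_n$ and the learner's coins, Cauchy–Schwarz gives

$$\Pr\nolimits_{\sigma,\eta}(E)^2\le(1+\eta^2)^n\Pr\nolimits_0(E)\le e^{n\eta^2}\Pr\nolimits_0(E).\tag{22}$$

Let $n(\eta)=\max_\sigma n^*(L_{\sigma,\eta},\alpha)$. The events that the output at time $n(\eta)$ is $M_\sigma$ are disjoint, and each has probability at least $1/2$ under its own language. Summing (22) over $\sigma$, we obtain

$$n(\eta)\,\eta^2\ge\ln\big((m_0!)^{k-3}/4\big).\tag{23}$$

The right side is at least an absolute positive multiple of $mk\ln(2m)$.

Two languages with the same $\eta$ and different $\sigma$ have affinity at least $\sqrt{1-\eta^2}$, as is seen by conditioning on $w$. So (19) gives

$$n(\eta)\,\eta^2\ge\tfrac12\ln\frac1{4\alpha}.\tag{24}$$

The iterated logarithm is the phenomenon found by Farrell (1964) in sequential testing. Fix $\sigma$, and put $\eta_i=e^{-i^2}$ and $n_i=\lfloor\eta_i^{-2}\ln i\rfloor$. Since $L_0$ is identified, there is a time $n'$ such that, under $L_0$, the probability of outputting $M_\sigma$ at any time from $n'$ on is at most $1/32$. Let $\tau$ be the first such time, possibly infinite. As $n_{i-1}\eta_i^2\to0$, inequality (22) gives $\Pr_{\sigma,\eta_i}(\tau\le n_{i-1})\le1/4$ for large $i$.

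Suppose that $n(\eta_i)\le n_i$ for all large $i$. Then $\Pr_{\sigma,\eta_i}(n_{i-1}<\tau\le n_i)\ge1/4$, and (22) gives

$$\Pr\nolimits_0(n_{i-1}<\tau\le n_i)\ge\frac1{16\,i}.$$

These events are disjoint, yet their probabilities have infinite sum. Hence, for arbitrarily small $\eta$,

$$n(\eta)\,\eta^2\ge\tfrac12\ln\ln(1/\eta).\tag{25}$$

For such $\eta$, choose $\sigma$ attaining $n(\eta)$. Averaging (23), (24) and (25) and applying Lemma 8 proves the theorem. ■

## 7 Results and discussion

We first relate $\Delta$ to the usual parameters. Let $\mu$ be the least total variation distance between the languages of two distinct states of $M$, with $\mu=1$ if $m=1$. It is at least as large as the distinguishability measured on single strings or prefixes. Let $\rho$ be the minimum, over the edges $(q,a)$ of $M$, of the probability that a string visits $q$ and emits $a$ on its first visit.

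**Proposition 10** *We have $\Delta\ge\rho\mu^2/16$.*

**Proof.** Suppose that a rival language $L'$ has $h^2(L,L')<\rho\mu^2/16$. Call a prefix $x$ of $L$ *good* if $x^{-1}L'$ is defined and is at total variation distance less than $\mu/2$ from $x^{-1}L$. Call $p(x\mathcal A^*|L)$ its mass. By Lemma 2, in any prefix-free set the prefixes which are not good have total mass less than $\rho/2$.

The set $X_q$ of prefixes reaching $q$ for the first time is prefix-free and has mass at least $\rho$. It thus contains a good prefix, which leads in $M(L')$ to a state $\phi(q)$. No state of $M(L')$ is at distance less than $\mu/2$ from two states of $M$. Since $|M(L')|\le m$, the map $\phi$ is a bijection, and every good prefix leading to $q$ leads to $\phi(q)$. The initial states correspond.

For an edge $(q,a)$ with $a\in\mathcal A$, the set $X_qa$ has mass at least $\rho$. So there is $x\in X_q$ with both $x$ and $xa$ good, and $\phi(q)\cdot a=\phi(q\cdot a)$. For an edge $(q,\dashv)$, the good members of $X_q$ have total probability above $\rho/2$ as complete strings. If $(\phi(q),\dashv)$ were missing, we would have $h^2\ge\rho/4$. Thus $M(L')$ contains $M$, which is impossible for a rival. ■

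Up to logarithms, $mk/(\rho\mu^2)$ strings therefore suffice. The bound (4) can be far smaller. In section 6, fix $m=5$, $k=4$ and $\eta=1/3$, and let $\varepsilon\to0$. By Lemma 8, $\Delta\ge1/900$, so all three versions of `select` need a bounded number of strings. In contrast:

- The probabilities which two of the first four states give to a string or prefix differ by at most $\varepsilon$. Bounds growing with the inverse of this distinguishability diverge.
- The transition probabilities separating these states have order $\varepsilon$ and differ by $\varepsilon/3$. The quantity $\Gamma$ of Carrasco and Oncina (1999, section 6) is therefore at least of order $1/\varepsilon$.
- Unless some string begins with $\sharp$, `rlips` merges the prefix $\sharp$ with a wrong state. Its settling time is thus at least $1/(2\varepsilon)$.

The strings in this example are long, and the gain comes from pooling the evidence of all prefixes which lead to the same state.

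The delay in the fast versions of Corollary 5 is unlikely to be replaceable by a polynomial. Following Kearns et al. (1994), take $t$ uniform bits followed by the parity of a hidden subset of them, flipped with probability $1/4$. Here $m\le2t+2$, $\rho\ge1/8$ and $\mu\ge1/2$, so $\Delta\ge1/512$. Position $i$ belongs to the subset exactly when $0^t$ and the $i$-th unit vector lead to different states. A polynomial-time learner whose settling time at $\alpha=1/4$ is polynomial in $m$, $k$ and $1/\Delta$ would thus learn noisy parities in polynomial time.

The delay can, however, be avoided whenever a fast method finds the answer. The event $E_j$ concerns all structures, so any further candidates may be added in Fig. 1, even if they depend on the sample. Cautiousness may be lost. But with probability $1-\alpha$, the output is still $M$ at every $n\ge CN(L,\alpha)$ at which $M$ is a candidate, for instance because `rlips` has proposed it once.

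## 8 Conclusions

The structure of a stochastic deterministic regular language can be identified with probability one, with a settling time of order (4). This order is optimal jointly in the number of states, the alphabet size, the distance $\Delta$ and the confidence, for $m\ge5$ and $k\ge4$. Among cautious learners, it is also optimal on each individual target with $\Delta\le1/2$ once $\ln(1/\alpha)$ is the dominant term. Linear running time costs only a delay independent of the transition probabilities. The result is theoretical: the constants are large, the delay is doubly exponential in the linear-time version, and no experiments are reported.

## Appendix

We prove here the two probabilistic bounds used in Lemma 3, keeping its notation.

**Lemma 11** *For each $n$ and each pair $(q,g)$ there is a nonrandom $\nu>0$ such that, for all $Y\ge9$,*

$$\Pr\big(c_{qg}>0\ \text{and}\ c_{qg}\notin[\nu/Y^2,\,Y\nu]\big)\le9/Y .$$

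**Proof.** Let $P$ be the probability that a string visits the pair. We may assume $P>0$. By the Markov property, the number of visits, given that there is one, is geometric on $\{1,2,\dots\}$ with some finite mean $\gamma$. Each value has conditional probability at most $1/\gamma$, so the conditional probability of at most $y$ visits is at most $y/\gamma$.

Put $\nu=\gamma\max(1,nP)\ge\mathbb Ec_{qg}$. Markov's inequality gives $\Pr(c_{qg}>Y\nu)\le1/Y$.

If $nP\le Y$, then $0<c_{qg}<\nu/Y^2$ requires the first visiting string to make fewer than $\gamma/Y$ visits. This has probability at most $1/Y$.

If $nP>Y$, the number of strings making more than $\gamma/2$ visits is binomial, with mean $b\ge nP/2$. By Chebyshev's inequality, it is at least $b/2$ except with probability $4/b\le8/Y$. In that case $c_{qg}\ge\nu/8\ge\nu/Y^2$. ■

The last lemma is a truncated form of the approximate chain rule for the Hellinger distance (Jayram 2009; Foster et al. 2024). Stopping arguments of this kind are classical for Hellinger processes (Jacod & Shiryaev 2003).

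**Lemma 12** *Let $t=(t_g)$ consist of the square roots of a weighting of $G$. For a string drawn from $L$, let $\xi_i=\|t_g-s_q\|^2$, where $(q,g)$ is the pair from which its $i$-th symbol, possibly the end marker, is emitted. If $D=\min(1,\sum_i\xi_i)$, then $\Delta_G\le7\,\mathbb ED$.*

**Proof.** Let $\omega$ be the number of emissions. Let $V_i$ be the product of the ratios $t_{ga}/s_{qa}$ over the first $i$ of them, with $V_0=1$. Then $\mathbb EV_\omega$ is the affinity of $L$ and the weighting, so $\Delta_G\le1-\mathbb EV_\omega$. Given the past, $V_i$ has mean $V_{i-1}(1-\xi_i/2)$ and second moment at most $V_{i-1}^2$.

Let $\tau$ be the first $i\ge0$ such that $i=\omega$, or $V_i>2$, or $\xi_1+\dots+\xi_{i+1}>1$. It is a stopping time, because $\xi_{i+1}$ is known after $i$ emissions. The stopped process has second moments at most one, so it is uniformly integrable. Therefore

$$1-\mathbb EV_\tau=\tfrac12\,\mathbb E\sum_{i\le\tau}V_{i-1}\xi_i\le\mathbb ED,\qquad\mathbb E(V_\tau-1)^2\le2(1-\mathbb EV_\tau)\le2\,\mathbb ED .$$

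If $\tau<\omega$, then either $V_\tau>2$, in which case $V_\tau\le2(V_\tau-1)^2$, or $V_\tau\le2$ and $D=1$. Hence $\mathbb E[V_\tau;\tau<\omega]\le6\,\mathbb ED$. It follows that

$$\mathbb EV_\omega\ge\mathbb EV_\tau-\mathbb E[V_\tau;\tau<\omega]\ge1-7\,\mathbb ED .\qquad■$$

## References

- Angluin, D. (1988): Identifying languages from stochastic examples. Report YALEU/DCS/RR-614.
- Balle, B., Castro, J. and Gavaldà, R. (2013): Learning probabilistic automata: a study in state distinguishability. *Theoretical Computer Science* **473**, 46–60.
- Baraud, Y., Birgé, L. and Sart, M. (2017): A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* **207**, 425–517.
- Barron, A.R. and Cover, T.M. (1991): Minimum complexity density estimation. *IEEE Transactions on Information Theory* **37**, 1034–1054.
- Baumgartner, R. and Verwer, S. (2026): PAC learning PDFA from data streams. arXiv:2604.02244.
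- Carrasco, R.C. and Oncina, J. (1999): Learning deterministic regular grammars from stochastic samples in polynomial time. *RAIRO Theoretical Informatics and Applications* **33**, 1–19.
- Clark, A. and Thollard, F. (2004): PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research* **5**, 473–497.
- de la Higuera, C. and Thollard, F. (2000): Identification in the limit with probability one of stochastic deterministic finite automata, in *Proceedings of ICGI 2000*.
- Farrell, R.H. (1964): Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* **35**, 36–72.
- Foster, D.J., Han, Y., Qian, J. and Rakhlin, A. (2024): Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122.
- Gassiat, E. and van Handel, R. (2013): Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory* **59**, 1115–1128.
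- Giapitzakis, G., Fountoulakis, K., Nichani, E. and Lee, J.D. (2025): On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115.
- Gold, E.M. (1967): Language identification in the limit. *Information and Control* **10**, 447–474.
- Jacod, J. and Shiryaev, A.N. (2003): *Limit Theorems for Stochastic Processes*, second edition. Springer, Berlin.
- Jayram, T.S. (2009): Hellinger strikes back: a note on the multi-party information complexity of AND, in *Proceedings of APPROX-RANDOM 2009*.
- Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R.E. and Sellie, L. (1994): On the learnability of discrete distributions, in *Proceedings of STOC 1994*, 273–282.
- Merhav, N., Gutman, M. and Ziv, J. (1989): On the estimation of the order of a Markov chain and universal data compression. *IEEE Transactions on Information Theory* **35**, 1014–1019.
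- Palmer, N. and Goldberg, P.W. (2007): PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. *Theoretical Computer Science* **387**, 18–31.
- Pitt, L. (1989): Inductive inference, DFAs, and computational complexity, in *Analogical and Inductive Inference*. Springer, Berlin.
- Ron, D., Singer, Y. and Tishby, N. (1995): On the learnability and usage of acyclic probabilistic finite automata, in *Proceedings of COLT 1995*, 31–40.
- van Handel, R. (2011): On the minimal penalty for Markov order estimation. *Probability Theory and Related Fields* **150**, 709–738.
- Weinberger, M.J. and Feder, M. (1994): Predictive stochastic complexity and model estimation for finite-state processes. *Journal of Statistical Planning and Inference* **39**, 353–372.
- Wieczyński, P. (2026): Stable reconstruction of finite-state ε-machines from block distributions. arXiv:2612.33578.
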